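\documentclass[11pt]{amsart}

\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ad-hoc}[theorem]{ }
\numberwithin{equation}{section}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\bC}{{\mathbb C}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

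\title[Bands of free anticommutators and commutators]{Counting the
spectral bands of anticommutators and commutators of free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $a,b$ be free bounded selfadjoint random variables whose spectra have
at most $m$ and $n$ connected components, where $m,n \geq 3$. We show that
the largest possible number of components in the spectrum of $ab+ba$ has
order $m^2n^2$, while for $i(ab-ba)$ it has order $(m+n)^2$. This limits
the extent to which the general free anticommutator can be reduced to the
commutator, or to the cases of symmetric or identically distributed
variables.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The free anticommutator, in terms of $\eta$-series.}

$\ $

\noindent
Throughout the paper $(\cA,\varphi)$ is a von Neumann algebra with a
faithful normal tracial state, and $a,b \in \cA$ are freely independent
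selfadjoint elements, with distributions $\mu$ and $\nu$.

The distribution of the commutator $i(ab-ba)$ was determined by Nica and
Speicher \cite{NiSp1998}. For the anticommutator $ab+ba$, Fevrier, Mastnak,
Nica and Szpojankowski \cite[Theorem 6.1]{FMNS} used Boolean cumulants to
obtain a system of equations
\begin{equation} \label{eqn:11a}
F_aH_a = \eta_a(zH_a), \qquad F_bH_b = \eta_b(zH_b).
\end{equation}
Here $\eta_a,\eta_b$ are the generating series of the Boolean cumulants of
$a$ and $b$. The unknowns $F_a,F_b$ are $2 \times 2$ matrices, and $H_a$,
$H_b$ and $\eta_{ab+ba}(z^2)$ are rational expressions in their entries.
Since a $2 \times 2$ matrix has two eigenvalues, the system evaluates each
$\eta$-series at two points.

Two simpler cases are singled out in \cite{FMNS}. If $\mu=\nu$, then one
matrix equation suffices (Corollary 6.3 there). If $\mu$ and $\nu$ are
symmetric, then the equations become diagonal (Proposition 6.4 there), and
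$ab+ba$ is distributed like the commutator.

\subsection{Is the general case really harder?}

$\ $

\noindent
One might hope to improve on (\ref{eqn:11a}) by transforming $\mu$ and
$\nu$ so as to land in one of the simpler cases. We test this by counting.
The connected components of the spectrum of a selfadjoint $x \in \cA$
(equivalently, of the support of its distribution) will be called the
{\em bands} of $x$, and their number will be denoted by $N(x)$.

Suppose that $N(a) \leq m$ and $N(b) \leq n$. If $a$ and $b$ were
classically independent, then every real polynomial in them would have at
most $mn$ bands. Free sums behave similarly:
\begin{equation} \label{eqn:12a}
N(a+b) \leq 2mn-1.
\end{equation}
This was proved by Moreillon and Schnelli \cite{MoSc} for measures of
Jacobi type, and by Belinschi, Bercovici and Ho \cite[Corollary 2.4]{BBH}
for all compactly supported measures.

We will see that a gap in the spectrum of $ab+ba$ is determined, up to
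signs, by the positions of the four evaluation points relative to the bands
of $a$ and $b$. This leaves room for a number of gaps of order $m^2n^2$.
Our main result is that this order is attained.

\subsection{Bands of a free anticommutator.}

$\ $

\noindent
It costs nothing to treat the whole family
\[
P_{\kappa} := \kappa\, ab + \overline{\kappa}\, ba,
\qquad \kappa \in \bC, \ |\kappa|=1,
\]
which contains the anticommutator $P_1$ and the commutator $P_i$. We put
\[
q(m) := \lfloor (m-1)^2/4 \rfloor = \max \{ kl \mid k+l=m-1 \}.
\]

\begin{theorem} \label{thm:A}
Let $|\kappa|=1$.

(1) If $N(a) \leq m$ and $N(b) \leq n$, then
$N(P_{\kappa}) \leq (m^2-m+1)(n^2-n+1)$.

(2) Suppose that $\kappa \neq \pm i$ and $m,n \geq 3$. There exist free
$a,b$, whose spectra consist of $m$ and of $n$ points, such that
\[
N(P_{\kappa}) \geq q(m)\, q(n).
\]
\end{theorem}

Thus two free variables with $m$ eigenvalues each can have an
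anticommutator with about $m^4/16$ bands.

\subsection{Bands of a free commutator.}

$\ $

\noindent
The values $\kappa=\pm i$ have to be excluded from
Theorem \ref{thm:A}(2).

\begin{theorem} \label{thm:B}
(1) If $N(a) \leq m$ and $N(b) \leq n$, then
\[
N\bigl( i(ab-ba) \bigr) \leq 5000\,(m+n)^2 .
\]

(2) For $m \geq 3$ there exist free $a,b$, whose spectra consist of $m$ and
of $2$ points, such that $N\bigl( i(ab-ba) \bigr) \geq q(m)$.
\end{theorem}

Since $a$ and $b$ can be exchanged, the order $(m+n)^2$ in part (1) is
optimal for $m,n \geq 2$. For $m=n$, the growth is quadratic for the
commutator and quartic for the anticommutator.

\subsection{Comparison with the special cases.}

$\ $

\noindent
The two hypotheses which simplify (\ref{eqn:11a}) also bring the growth
down to at most quadratic.

\begin{theorem} \label{thm:C}
Let $N(a) \leq m$ and $N(b) \leq n$.

(1) If $\mu=\nu$, then $N(ab+ba) \leq m^2-m+1$. For each $m \geq 3$ there
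is a distribution $\mu=\nu$, supported on $m$ points, for which
$N(ab+ba) \geq q(m)$.

(2) If $\mu$ and $\nu$ are symmetric, then $N(ab+ba) \leq mn$. If moreover
$\mu=\nu$, then $N(ab+ba) \leq m$.
\end{theorem}

\begin{corollary} \label{cor:D}
Let $a,b$ be as in Theorem \ref{thm:A}(2), with $\kappa=1$ and
$m=n \geq 3$. Let $a',b'$ be any free bounded selfadjoint variables with at
most $M$ bands each. Let $x$ be $a'+b'$, or $i(a'b'-b'a')$, or
$a'b'+b'a'$, where in the last case $a',b'$ are assumed to be identically
distributed or both symmetric. If $ab+ba$ has the distribution of $f(x)$
for some continuous $f:\bR \to \bR$, then $M \geq q(m)/150$.
\end{corollary}

Indeed, a continuous map does not increase the number of components, so
(\ref{eqn:12a}) and the three theorems give
$q(m)^2 \leq N(x) \leq 20000M^2$. A reduction of the general anticommutator
to one of these cases must therefore square the number of bands of its
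input, up to a constant factor. This holds even if the reduction is
designed separately for each pair $\mu,\nu$.

\begin{remark}
We determine orders of growth, not best constants, and we do not claim that
Theorem \ref{thm:C}(2) is sharp. Corollary \ref{cor:D} concerns identities
between distributions of selfadjoint variables. It does not address formal
manipulations of power series.
\end{remark}

\begin{remark}
The closest earlier results that we know are those of \cite{MoSc,BBH} on
free convolutions, and the description of the atoms of free commutators and
anticommutators in \cite{ACSY}. We have not found earlier estimates for the
number of bands of these two operations.

Several of our tools are borrowed. Combining linearization with
subordination is the method of \cite{BMS}, and it is applied at real points
in \cite{BBC}. The quadratic polynomials of Section 4 appear, at the level
of power series, in \cite[Example 1.7]{LeSz}, where the link between
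linearization and (\ref{eqn:11a}) is also pointed out. Gap labels are
obtained from an identity for logarithmic determinants in \cite{BBGSS}, in
the setting of periodic Jacobi matrices on trees. The inequality in
Definition \ref{def:pair} is the one which describes the gaps of a free sum
\cite{Le2001,BBH}. Finally, it was observed in \cite{BBCF} that one spike
can produce several outliers. Our example repeats this effect on four
scales.
\end{remark}

\subsection{Organization of the paper.}

$\ $

\noindent
Section 2 collects background. Section 3 constructs the anticommutators
with many bands. Section 4 computes the labels of gaps and proves the upper
bounds in Theorems \ref{thm:A} and \ref{thm:C}. Section 5 proves Theorem
\ref{thm:B}.

\section{Background and Notation}

\subsection{Gaps and their labels.}

$\ $

\noindent
For an invertible selfadjoint element $T$ of $M_d(\cA)$, or of a corner of
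this algebra, put
\[
\iota(T) := (\Tr \otimes \varphi)\bigl( 1_{(-\infty,0)}(T) \bigr).
\]
Nearby projections are unitarily equivalent, so $\iota$ is constant along
norm-continuous paths of invertible selfadjoint elements. In particular
$\iota(S^*TS)=\iota(T)$ when $S$ is positive and invertible, or block
unitriangular. Hence $\iota$ can be computed by taking Schur complements.

A {\em gap} of a selfadjoint $x \in \cA$ is a component of
$\bR \setminus \spec(x)$. Its {\em label} is the class of $\iota(z-x)$ in
$\bR/\bZ$, for $z$ in the gap. By faithfulness of $\varphi$, different gaps
have different labels, except that the two unbounded gaps both have label
$0$. So if there are finitely many labels, then their number is $N(x)$.

\subsection{Scalar transforms.}

$\ $

\noindent
Let $\mu$ be compactly supported and not a point mass. Put
\[
G_{\mu}(x)=\int \frac{d\mu(s)}{x-s}, \qquad
F_{\mu}(x)=\frac{1}{G_{\mu}(x)}, \qquad h_{\mu}(x)=F_{\mu}(x)-x .
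\]
For large $x$ one has $h_{\mu}(x)=-x\,\eta_a(1/x)$. We use these functions
on the set
\[
\cO_{\mu} := \{ x \in \bR \setminus \supp \mu \mid G_{\mu}(x) \neq 0 \}.
\]
The function $G_{\mu}$ is strictly decreasing on every gap, negative on the
leftmost gap and positive on the rightmost one. So if $\supp\mu$ has at
most $m$ components, then $\cO_{\mu}$ has at most $m$ components where
$F_{\mu}>0$, and at most $m$ where $F_{\mu}<0$.

The Nevanlinna representation of $F_{\mu}$ gives a nonzero finite positive
measure $\sigma$, supported outside $\cO_{\mu}$, such that
\begin{equation} \label{eqn:22a}
h_{\mu}'(x)=\int \frac{d\sigma(s)}{(s-x)^2}, \qquad x \in \cO_{\mu}.
\end{equation}
Write $h_{\mu}[x,y]$ for the divided difference of $h_{\mu}$, with
$h_{\mu}[x,x]=h_{\mu}'(x)$. For $x \in \cO_{\mu}$, the function
$f_x(s)=F_{\mu}(x)/(x-s)-1$ has mean zero, and partial fractions give
\begin{equation} \label{eqn:22b}
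\langle f_x,f_y \rangle_{L^2(\mu)} = h_{\mu}[x,y],
\qquad \mbox{hence} \qquad
h_{\mu}[x,y]^2 \leq h_{\mu}'(x)\,h_{\mu}'(y).
\end{equation}

\subsection{Two facts about freeness.}

$\ $

\noindent
Let $E_a$ and $E_b$ be the trace-preserving conditional expectations onto
$W^*(a)$ and $W^*(b)$. We apply $E_a$, $E_b$ and $\varphi$ entrywise to
matrices, and we write $Aa$ for $A \otimes a$. The following is a case of
Voiculescu's subordination theorem \cite[Theorem 3.8]{Vo2000}.

\begin{theorem} \label{thm:sub}
Let $A,B \in M_d(\bC)$ be selfadjoint. There are analytic maps
$\omega_1,\omega_2$ from $\{ \Lambda \in M_d(\bC) \mid \im\Lambda>0 \}$ to
itself, with $\im \omega_j(\Lambda) \geq \im \Lambda$, such that
\[
E_a (\Lambda-Aa-Bb)^{-1}=(\omega_1(\Lambda)-Aa)^{-1}, \qquad
E_b (\Lambda-Aa-Bb)^{-1}=(\omega_2(\Lambda)-Bb)^{-1}.
\]
\end{theorem}

The second fact is a standard variant of the norm estimate for free sums in
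\cite{Vo1986}.

\begin{lemma} \label{lem:comp}
If a projection $e$ is free from a selfadjoint element $y$, then
\[
\| eye-\varphi(y)e \| \leq 2\sqrt{\varphi(e)\varphi(y^2)}
+2\varphi(e)\|y\| .
\]
\end{lemma}

\begin{proof}
Put $y^{\circ}=y-\varphi(y)$. In the free product space $L^2(W^*(y,e))$,
let $\Pi$ project onto the closed span of the reduced words which start
with a centred element of $W^*(y)$. Then
\[
\Pi^{\perp}y^{\circ}\Pi^{\perp}=0, \qquad
\|y^{\circ}\Pi^{\perp}\|^2 \leq \varphi(y^2), \qquad
\|e\Pi\|^2 \leq \varphi(e).
\]
Insert $1=\Pi+\Pi^{\perp}$ on both sides of $y^{\circ}$ in $ey^{\circ}e$,
and use $\|y^{\circ}\| \leq 2\|y\|$.
\end{proof}

\section{Anticommutators with many bands}

We take $a$ and $b$ to be scalar outside projections of small trace. On
these projections each of them has two clusters of eigenvalues. The four
clusters have very different weights, and they act like the wheels of an
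odometer, each turning once per step of the preceding one.

\subsection{A reduction to $4 \times 4$ matrices.}

\begin{notation} \label{not:31}
Fix positive integers $k_1,\ldots,k_4$. Consider nonzero projections
$e_{i,j}$, for $1 \leq i \leq 4$ and $1 \leq j \leq k_i$. We assume that
those with $i$ odd are mutually orthogonal, that those with $i$ even are
mutually orthogonal, and that these two families are free. Put
\[
e_i=\sum_j e_{i,j}, \qquad X_i=\sum_j j\,e_{i,j}.
\]
Let $U_i$ be a real linear combination of $e_i$ and $X_i$ which is
invertible in $e_i\cA e_i$. Given $\kappa \neq \pm i$, put
$c=1/(2\re\kappa)$ and
\begin{equation} \label{eqn:31a}
a=c+U_1^{-1}+U_3^{-1}, \qquad b=c+U_2^{-1}+U_4^{-1}.
\end{equation}

Let $\cN$ be the corner of $M_4(\cA)$ with unit $\diag(e_1,\ldots,e_4)$,
and let $U=\diag(U_1,\ldots,U_4)$. Let $\cC_{\kappa} \in \cN$ be the
selfadjoint matrix whose $(i,j)$ entry is $\kappa e_ie_j$ for $i$ odd and
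$j$ even, and is $0$ for $i,j$ of equal parity. Define $\cC_1$ in the same
way, with $1$ in place of $\kappa$.
\end{notation}

\begin{lemma} \label{lem:32}
Suppose that $\|\cC_1\|<1$ and $w>0$. Then $c-w \notin \spec(P_{\kappa})$
if and only if the selfadjoint element
\begin{equation} \label{eqn:32a}
T(w):=U(wU+1)+(\cC_{\kappa}-wU\cC_1U)+wU\cC_1^2(1+\cC_1)^{-1}U
\end{equation}
is invertible in $\cN$. If $T(w)$ and $T(w')$ are invertible and have
different values of $\iota$, where $w,w'>0$, then $c-w$ and $c-w'$ lie in
different gaps of $P_{\kappa}$.
\end{lemma}

\begin{proof}
Let $V$ be the row $(e_1,e_2,e_3,e_4)$, and put
$D=U^{-1}+U^{-1}\cC_{\kappa}U^{-1}$. With $a_0=a-c$ and $b_0=b-c$, the
choice of $c$ gives
\[
P_{\kappa}-c=a_0+b_0+\kappa a_0b_0+\overline{\kappa}b_0a_0=VDV^* .
\]
Now $w+VDV^*$ is invertible exactly when $w+DV^*V$ is, and
$V^*V=1+\cC_1$. This is equivalent to the invertibility of
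$U\bigl(w(1+\cC_1)^{-1}+D\bigr)U$, which equals $T(w)$. The last assertion
follows because $T(w)$ is norm-continuous in $w$.
\end{proof}

\subsection{The choice of scales.}

$\ $

\noindent
For $\xi \in \bR \setminus \{1,\ldots,k\}$ put
\[
g_k(\xi)=\sum_{j=1}^k \frac{1}{\xi-j}, \qquad
\ell_k(\xi)=\bigl| \{ 1 \leq j \leq k \mid j>\xi \} \bigr| .
\]
For real $\xi' \neq 0$ the equation $g_k(\xi)=-\xi'$ has $k$ simple
solutions, one between each two consecutive poles and one outside $[1,k]$.
They have different values of $\ell_k$, and they are irrational if $\xi'$
is.

\begin{ad-hoc} \label{pf:A2}
{\bf Proof of Theorem \ref{thm:A}(2).}
Choose the $k_i$ so that
\[
k_1+k_3=m-1, \quad k_1k_3=q(m), \qquad k_2+k_4=n-1, \quad k_2k_4=q(n).
\]

{\em Step 1. Test points.}
Choose $k_4+1$ irrational numbers $\xi_4$ with different values of
$\ell_{k_4}$, and solve backwards the equations
\begin{equation} \label{eqn:33a}
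\xi_{i+1}=-g_{k_i}(\xi_i), \qquad i=3,2,1.
\end{equation}
This gives a set $\Xi$ of $k_1k_2k_3(k_4+1)$ quadruples of irrational
numbers. Their vectors $(\ell_{k_i}(\xi_i))_{i=1}^4$ are pairwise
different, as one sees by looking at the last coordinate in which two
quadruples differ.

\vspace{6pt}

{\em Step 2. The variables.}
We use two small positive parameters, choosing $t$ first and $\ee$
afterwards. Norm bounds written $O(\cdot)$ have constants depending only on
the $k_i$ and on $\Xi$. Those written $O_t(\cdot)$ may also depend on $t$.
In Notation \ref{not:31} take $\varphi(e_{i,j})=\ee^2t^{2i}$ and
\begin{align*}
U_1&=-t^{-2}e_1+\ee X_1, & U_2&=-t^{-2}e_2+\ee t^{-2}X_2, \\
U_3&=-\ee t^6X_3, & U_4&=-\ee X_4 .
\end{align*}
For small $\ee$, the spectra of the variables (\ref{eqn:31a}) consist of
$m$ and of $n$ points.

If $i<j$ have different parities, then Lemma \ref{lem:comp} with $y=e_i$
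and $e=e_j$ gives $\|e_ie_j\|=O(\ee t^i)$. Hence $\|\cC_1\|=O(\ee)$, and
the elements
\[
C_i:=\frac{e_ie_{i+1}}{\ee t^i}, \qquad i=1,2,3,
\]
are $O(1)$. Fix a quadruple in $\Xi$ and put $Y_i=\xi_ie_i-X_i$. Its
inverse in $e_i\cA e_i$ satisfies
\[
Y_i^{-1}=O(1), \qquad \varphi(Y_i^{-1})=\ee^2t^{2i}g_{k_i}(\xi_i), \qquad
\varphi(Y_i^{-2})=O(\ee^2t^{2i}).
\]
So Lemma \ref{lem:comp} and (\ref{eqn:33a}) give
\begin{equation} \label{eqn:33b}
C_i^*Y_i^{-1}C_i=-\xi_{i+1}e_{i+1}+O(t), \qquad i=1,2,3.
\end{equation}

\vspace{6pt}

{\em Step 3. A tridiagonal approximation.}
Put $w=t^2+\ee t^4\xi_1$. The last term of (\ref{eqn:32a}) is
$O_t(\ee^2)$. Up to $O_t(\ee^2)$, the first term is
\[
\ee\,\diag\bigl( \xi_1e_1-X_1,\ \xi_1e_2-t^{-2}X_2,\ -t^6X_3,\ -X_4 \bigr).
\]
Up to the same error, the middle term has $(1,2)$ entry
$(\kappa-t^{-2})e_1e_2$, and has entry $\kappa e_ie_j$ at each of the
positions $(i,j)=(1,4),(3,2),(3,4)$.

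Multiply on both sides by $S=\ee^{-1/2}\diag(1,t,t^{-3},1)$. The main part
of the $(1,4)$ entry becomes $\kappa e_1e_4/\ee=O(t)$, and we obtain
\begin{equation} \label{eqn:33c}
ST(w)S=
\begin{bmatrix}
Y_1 & -C_1 & 0 & 0\\
-C_1^* & -X_2 & \overline{\kappa}C_2 & 0\\
0 & \kappa C_2^* & -X_3 & \kappa C_3\\
0 & 0 & \overline{\kappa}C_3^* & -X_4
\end{bmatrix}
+O(t)+O_t(\ee).
\end{equation}

\vspace{6pt}

{\em Step 4. Counting.}
Let $Y=\diag(Y_1,\ldots,Y_4)$. Let $J \in \cN$ be the upper bidiagonal
matrix with unit diagonal and with superdiagonal entries
\[
-Y_1^{-1}C_1, \qquad \overline{\kappa}Y_2^{-1}C_2, \qquad
\kappa Y_3^{-1}C_3 .
\]
The tridiagonal matrix $J^*YJ$ has the off-diagonal entries displayed in
(\ref{eqn:33c}). Its diagonal entries are $Y_1$ and
$Y_{i+1}+C_i^*Y_i^{-1}C_i$, and the latter equal $-X_{i+1}+O(t)$ by
(\ref{eqn:33b}). Thus
\[
ST(w)S=J^*YJ+O(t)+O_t(\ee).
\]
Both $Y^{-1}$ and $J^{-1}$ are $O(1)$. So if $t$ and then $\ee$ are small
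enough, $T(w)$ is invertible for every quadruple in $\Xi$, and
\[
\iota(T(w))=\iota(Y)=\ee^2\sum_{i=1}^4 \ell_{k_i}(\xi_i)\,t^{2i}.
\]
For small $t$ these numbers are pairwise different, by Step 1. Lemma
\ref{lem:32} shows that $P_{\kappa}$ has at least $|\Xi|$ gaps, hence
\[
N(P_{\kappa}) \geq |\Xi|-1 \geq k_1k_2k_3k_4=q(m)q(n).
\]
\hfill $\square$
\end{ad-hoc}

\begin{ad-hoc}
{\bf Proof of the lower bound in Theorem \ref{thm:C}(1).}
Let $\kappa=1$, $k_1=k_2=k$ and $k_3=k_4=l$, where $k+l=m-1$ and
$kl=q(m)$. This time take
\begin{align*}
\varphi(e_{i,j})&=\ee^2t^2, & U_i&=-e_i+\ee X_i & &(i=1,2),\\
\varphi(e_{i,j})&=\ee^2t^6, & U_i&=-\ee t^2X_i & &(i=3,4).
\end{align*}
Then $a$ and $b$ have the same distribution. As in Step 1, choose $k(l+1)$
pairs $(\xi,\xi')$ of irrational numbers with $\xi'=-g_k(\xi)$ and with
different vectors $(\ell_k(\xi),\ell_l(\xi'))$.

Put $w=1+\ee\xi$ and $S=\ee^{-1/2}\diag(1,1,t^{-1},t^{-1})$. In the
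$(1,2)$ entry of $\cC_1-wU\cC_1U$ the leading terms cancel, and Lemma
\ref{lem:comp} gives $\|e_3e_4\|=O(\ee t^3)$. Therefore $ST(w)S$ is, up to
$O(t)+O_t(\ee)$, the direct sum of the two matrices
\[
\begin{bmatrix}
\xi e_i-X_i & e_ie_j/(\ee t)\\ e_je_i/(\ee t) & -X_j
\end{bmatrix},
\qquad (i,j)=(1,4),\ (2,3).
\]
By Lemma \ref{lem:comp}, their off-diagonal entries are $O(1)$ and their
Schur complements are $\xi'e_j-X_j+O(t)$. As in Step 4, $T(w)$ is
invertible and
\[
\iota(T(w))=2\ee^2\bigl( \ell_k(\xi)t^2+\ell_l(\xi')t^6 \bigr).
\]
These numbers are pairwise different for small $t$, so
$N(ab+ba) \geq k(l+1)-1 \geq q(m)$.
\hfill $\square$
\end{ad-hoc}

\section{The labels of gaps, via subordination}

All our upper bounds are immediate if $a$ or $b$ is scalar. From now on we
assume that neither is.

\subsection{Subordination at a real point.}

$\ $

\noindent
Fix $|\kappa|=1$ and write $P=P_{\kappa}$. With $E_{ij}$ the matrix units
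of $M_3(\bC)$, put
\[
K=\begin{bmatrix} 0&\kappa\\ \overline{\kappa}&0 \end{bmatrix}, \qquad
\Lambda_z=z \oplus K, \qquad A=E_{12}+E_{21}, \qquad B=E_{13}+E_{31}.
\]
For $\Lambda \in M_3(\bC)$ write $R=(\Lambda-Aa-Bb)^{-1}$, $G=\varphi(R)$
and $F=G^{-1}$, whenever these exist. We have $K^{-1}=K$, and the Schur
complement of $K$ in $\Lambda_z-Aa-Bb$ is $z-P$. So for
$z \notin \spec(P)$,
\[
R(\Lambda_z)=(0 \oplus K)+v(z-P)^{-1}v^*, \qquad
v=(1,\ \kappa b,\ \overline{\kappa}a)^{T}.
\]

Call a real number $z \notin \spec(P)$ {\em regular} if $F(\Lambda_z)$
exists and its entries $F_{22}$ and $F_{33}$ are nonzero. As
$z \to \infty$, the preceding formula shows that
$\det G(\Lambda_z) \sim -1/z$, and that the lower $2 \times 2$ block of
$F(\Lambda_z)$ is
\[
K-z^{-1}\diag(\Var a,\Var b)+O(z^{-2}).
\]
These functions are meromorphic on the connected set
$\bC \setminus \spec(P)$. Hence the regular points form an open set which
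meets every gap.

\begin{lemma} \label{lem:41}
Let $z$ be regular. The maps of Theorem \ref{thm:sub} extend analytically
to a ball around $\Lambda_z$, on which the identities of that theorem still
hold. Moreover, at selfadjoint points $\Lambda$ of this ball:

(1) $\omega_1$ and $\omega_2$ are selfadjoint, and
$\omega_1+\omega_2-\Lambda=F$.

(2) The second row and column of $\omega_1-\Lambda$ vanish, and so do the
third row and column of $\omega_2-\Lambda$.

(3) The derivative of $\omega_j$ in a direction $H \geq 0$ is at least $H$.
\end{lemma}

\begin{proof}
For $\im\Lambda>0$, apply $\varphi$ to $(\omega_1-Aa)E_aR=1$, to
$(\omega_2-Bb)E_bR=1$ and to $(\Lambda-Aa-Bb)R=1$. This gives
\begin{equation} \label{eqn:41a}
\omega_1=\Lambda-B\varphi(bR)F, \qquad
\omega_2=\Lambda-A\varphi(aR)F, \qquad \omega_1+\omega_2-\Lambda=F.
\end{equation}
The first two formulas provide the extensions, and all identities persist
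by analytic continuation. For selfadjoint $\Lambda$ the elements $E_aR$ and
$E_bR$ are selfadjoint, which completes (1). The second row of $B$ and the
third row of $A$ vanish, which gives (2). For (3), take $H>0$, divide
$\im\omega_j(\Lambda+iuH) \geq uH$ by $u$, and let $u \downarrow 0$. The
case $H \geq 0$ follows by continuity.
\end{proof}

\begin{notation} \label{not:42}
For regular $z$ we can thus write, with $\alpha_j,\gamma_j$ real,
\[
\omega_1(\Lambda_z)=
\begin{bmatrix}
z+\alpha_1 & 0 & \kappa\overline{\beta_1}\\
0&0&\kappa\\
\overline{\kappa}\beta_1 & \overline{\kappa} & \gamma_1
\end{bmatrix},
\qquad
\omega_2(\Lambda_z)=
\begin{bmatrix}
z+\alpha_2 & \overline{\kappa\beta_2} & 0\\
\kappa\beta_2 & \gamma_2 & \kappa\\
0 & \overline{\kappa} & 0
\end{bmatrix}.
\]
Here $\gamma_1=F_{33}$ and $\gamma_2=F_{22}$ are nonzero. The lower
$2 \times 2$ blocks have determinant $-1$. Their Schur complements in
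$\omega_1-sA$ and in $\omega_2-sB$ are the quadratic polynomials
\[
Q_j(s)=\gamma_js^2+2(\re\beta_j)s+z+\alpha_j, \qquad j=1,2.
\]
Since $\omega_1-Aa$ and $\omega_2-Bb$ are invertible, $Q_1$ has no zero on
$\supp\mu$ and $Q_2$ has none on $\supp\nu$. The $(1,1)$ entries of the
subordination identities read
\begin{equation} \label{eqn:42a}
E_a(z-P)^{-1}=Q_1(a)^{-1}, \qquad E_b(z-P)^{-1}=Q_2(b)^{-1}.
\end{equation}
\end{notation}

\subsection{A formula for the labels.}

\begin{proposition} \label{prop:43}
The gap of $P$ which contains a regular point $z$ has label
\[
\mu\{Q_1<0\}+\nu\{Q_2<0\} \pmod 1 .
\]
\end{proposition}

\begin{proof}
Let $L(X)=(\Tr\otimes\varphi)(\log X)$, where the argument in the logarithm
is taken in $(-\pi/2,3\pi/2)$. Along $\Lambda=\Lambda_z+iuI$, with $u>0$,
consider
\[
L(\Lambda-Aa-Bb)-L(\omega_1-Aa)-L(\omega_2-Bb)+L(F).
\]
All four arguments have positive imaginary part, and $\varphi$ maps each of
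their inverses to $G$. So the derivative of this expression in $u$ is
\[
\Tr\Bigl( G\,\frac{d}{du}(\Lambda-\omega_1-\omega_2+F) \Bigr)=0 .
\]
By (\ref{eqn:41a}), each argument is $iuI+O(1)$ as $u \to \infty$. The
expression is therefore identically zero. Letting $u \downarrow 0$ and
taking imaginary parts, we get
\[
\iota(\Lambda_z-Aa-Bb)=\iota(\omega_1-Aa)+\iota(\omega_2-Bb)-\iota(F).
\]
By Schur complements, the first three terms are $1+\iota(z-P)$,
$1+\mu\{Q_1<0\}$ and $1+\nu\{Q_2<0\}$. The last one is an integer.
\end{proof}

\begin{ad-hoc} \label{pf:upper}
{\bf Proof of the upper bounds in Theorems \ref{thm:A} and \ref{thm:C}.}
The polynomial $Q_1$ has constant sign on each band of $a$, and changes
sign at most twice. If we order the bands cyclically, then those where
$Q_1<0$ are consecutive. There are at most $m(m-1)$ nonempty proper sets of
this kind, while the empty set and the full set both have mass $0$ modulo
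$1$. Hence $\mu\{Q_1<0\}$ takes at most $m^2-m+1$ values modulo $1$. The
same argument applies to $\nu$, and Proposition \ref{prop:43} gives Theorem
\ref{thm:A}(1).

Now let $\kappa=1$. If $\mu=\nu$, then the trace-preserving automorphism of
$W^*(a,b)$ which exchanges $a$ and $b$ fixes $P$. By (\ref{eqn:42a}) we get
$Q_1=Q_2$ on $\supp\mu$. The label is then $2\mu\{Q_1<0\}$, which takes at
most $m^2-m+1$ values.

If $\mu$ and $\nu$ are symmetric, then the automorphism
$(a,b) \mapsto (-a,-b)$ fixes $P$. By (\ref{eqn:42a}) we get
$Q_1(-a)=Q_1(a)$, so $Q_1$ is even. If it takes both signs on $\supp\mu$,
then its positive root lies in a bounded gap of $a$ contained in
$(0,\infty)$. There are at most $(m-1)/2$ such gaps, and two choices for
the sign of $\gamma_1$. So $\mu\{Q_1<0\}$ takes at most $m$ values modulo
$1$, and likewise $\nu\{Q_2<0\}$ takes at most $n$. This gives the bound
$mn$, and together with the preceding paragraph it gives the bound $m$ when
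$\mu=\nu$.
\hfill $\square$
\end{ad-hoc}

\section{On the bands of a free commutator}

In this section $\kappa=i$. We show that the roots of $Q_1$ and $Q_2$ then
obey constraints which leave only $O((m+n)^2)$ of the labels allowed by
Proposition \ref{prop:43}.

\begin{definition} \label{def:pair}
A {\em $\mu$-pair} is a pair $\mathbf{x}=(x_1,x_2) \in \cO_{\mu}^2$ such
that
\[
F_{\mu}(x_1)=-F_{\mu}(x_2)>0 \qquad \mbox{and} \qquad
h_{\mu}'(x_1)\,h_{\mu}'(x_2)<1 .
\]
Its {\em cell} is the product of the components of $\cO_{\mu}$ which
contain $x_1$ and $x_2$. Its {\em level} is
\begin{equation} \label{eqn:51a}
r(\mathbf{x}):=-h_{\mu}[x_1,x_2]=1-\frac{2F_{\mu}(x_1)}{x_1-x_2}.
\end{equation}
The pair is called {\em tight} if
$h_{\mu}'(x_1)+h_{\mu}'(x_2)<6\,r(\mathbf{x})$.
\end{definition}

By (\ref{eqn:22b}) we have $|r(\mathbf{x})|<1$, and hence $x_1>x_2$. Tight
pairs have positive level. If $N(a) \leq m$, then there are at most $m^2$
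cells.

\subsection{The roots of $Q_1$ and $Q_2$.}

\begin{proposition} \label{prop:52}
Let $z$ be regular. Suppose that $Q_1$ has real roots $x_1>x_2$ and that
$Q_2$ has real roots $y_1>y_2$. Then:

(1) $(x_1,x_2)$ is a $\mu$-pair and $(y_1,y_2)$ is a $\nu$-pair. Both have
level $r:=\gamma_1\gamma_2$, and $0<r<1$.

(2) At least one of the two pairs is tight.
\end{proposition}

\begin{proof}
Each calculation below has a counterpart for $b$, obtained by exchanging
the last two coordinates and conjugating $\kappa$. Write
$x_{1,2}=x_0 \pm \delta_1$ and $y_{1,2}=y_0 \pm \delta_2$.

\vspace{6pt}

{\em Step 1. Kernel vectors.}
The vector $\psi(s)=(1,\ -\beta_1-\gamma_1s,\ \overline{\kappa}s)^T$
satisfies
\begin{equation} \label{eqn:52z}
(\omega_1-sA)\psi(s)=(Q_1(s),0,0)^T .
\end{equation}
Put $\psi_j=\psi(x_j)$, let $p_j$ be its second coordinate, and put
$R_s=(\omega_1-sA)^{-1}$ for $s \in \supp\mu$. Then
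$R_sA\psi_j=\psi_j/(x_j-s)$. Since $G=\int R_s\,d\mu(s)$, we get
$GA\psi_j=G_{\mu}(x_j)\psi_j$. As $G$ is invertible and
$A\psi_j=(p_j,1,0)^T \neq 0$, it follows that $x_j \in \cO_{\mu}$ and
\begin{equation} \label{eqn:52a}
F\psi_j=F_{\mu}(x_j)A\psi_j, \qquad R_sF\psi_j=(1+f_{x_j}(s))\psi_j .
\end{equation}
Therefore
$(\omega_2-\Lambda_z)\psi_j=(F-\omega_1)\psi_j=h_{\mu}(x_j)A\psi_j$. The
second coordinate of this identity, and then the first one, give
\begin{equation} \label{eqn:52b}
h_{\mu}(x_j)=\kappa\beta_2+\gamma_2p_j
=\kappa\beta_2-\gamma_2\beta_1-rx_j, \qquad \alpha_2=\gamma_2|p_j|^2 .
\end{equation}
In particular $h_{\mu}[x_1,x_2]=-r$, and likewise $h_{\nu}[y_1,y_2]=-r$.
Put
\[
\pi_1=h_{\mu}'(x_1)h_{\mu}'(x_2), \qquad \pi_2=h_{\nu}'(y_1)h_{\nu}'(y_2).
\]
By (\ref{eqn:22b}) we have $\pi_1,\pi_2 \geq r^2>0$.

\vspace{6pt}

{\em Step 2. We have $\pi_1,\pi_2<1$.}
Let $I+Z_j$ be the derivative of $\omega_j$ at $\Lambda_z$ in the direction
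$I$. By Lemma \ref{lem:41}, $Z_j \geq 0$. The matrix $Z_1$ is supported on
the coordinates $1,3$, and $Z_2$ on the coordinates $1,2$. Let $d_j \geq 0$
be the determinant of the corresponding $2 \times 2$ block of $Z_j$.

Differentiating $\omega_1+\omega_2-\Lambda=(\int R_s\,d\mu(s))^{-1}$ gives
\[
I+Z_1+Z_2=\int FR_s(I+Z_1)R_sF\,d\mu(s).
\]
By (\ref{eqn:52a}) and (\ref{eqn:22b}), this implies
\[
\psi_j^*Z_2\psi_k=h_{\mu}[x_j,x_k]\ \psi_j^*(I+Z_1)\psi_k,
\qquad j,k \in \{1,2\}.
\]
Let $\Psi$ be the matrix with columns $\psi_1,\psi_2$. Its minors in rows
$1,2$ and in rows $1,3$ have absolute values $2|\gamma_1|\delta_1$ and
$2\delta_1$. Taking determinants, and using $r^2 \leq \pi_1$ and
$\Psi^*\Psi>0$, we find
\begin{align*}
4\gamma_1^2\delta_1^2d_2=\det(\Psi^*Z_2\Psi)
&\geq \pi_1\det\bigl(\Psi^*(I+Z_1)\Psi\bigr)\\
&>\pi_1\det(\Psi^*Z_1\Psi)=4\pi_1\delta_1^2d_1 .
\end{align*}
Thus $\gamma_1^2d_2>\pi_1d_1$, and likewise $\gamma_2^2d_1>\pi_2d_2$. It
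follows that $d_1,d_2>0$ and $\pi_1\pi_2<r^2$. Since each $\pi_j$ is at
least $r^2$, we conclude that $\pi_1,\pi_2<1$ and $|r|<1$.

\vspace{6pt}

{\em Step 3. The use of $\kappa=i$.}
By (\ref{eqn:52b}) and its counterpart, the numbers
\[
\theta_1:=i\beta_2-\gamma_2\beta_1=h_{\mu}(x_j)+rx_j, \qquad
\theta_2:=-i\beta_1-\gamma_1\beta_2=h_{\nu}(y_j)+ry_j
\]
are real. They satisfy
\[
\gamma_1\theta_1+i\theta_2=(1-r)\beta_1, \qquad
\gamma_2\theta_2-i\theta_1=(1-r)\beta_2 .
\]
Since $\re\beta_1=-\gamma_1x_0$ and $\re\beta_2=-\gamma_2y_0$, the real
parts give $\theta_1=-(1-r)x_0$ and $\theta_2=-(1-r)y_0$. In other words,
\begin{equation} \label{eqn:52c}
F_{\mu}(x_1)=-F_{\mu}(x_2)=(1-r)\delta_1, \qquad
F_{\nu}(y_1)=-F_{\nu}(y_2)=(1-r)\delta_2 .
\end{equation}
The imaginary parts give $\im\beta_1=-y_0$ and $\im\beta_2=x_0$.

By (\ref{eqn:52b}) we now have
$\alpha_2=\gamma_2(\gamma_1^2\delta_1^2+y_0^2)$. On the other hand,
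$z+\alpha_2=Q_2(0)=\gamma_2(y_0^2-\delta_2^2)$. Hence
$z=-\gamma_2\delta_2^2-r\gamma_1\delta_1^2$, and likewise
$z=-\gamma_1\delta_1^2-r\gamma_2\delta_2^2$. As $r \neq 1$, this means
\begin{equation} \label{eqn:52d}
z=-(1+r)\gamma_1\delta_1^2=-(1+r)\gamma_2\delta_2^2, \qquad
z^2=r(1+r)^2\delta_1^2\delta_2^2 .
\end{equation}
So $z \neq 0$, both $\gamma_j$ have the sign of $-z$, and $r>0$. This
proves (1).

\vspace{6pt}

{\em Step 4. Tightness.}
The hypotheses hold in a neighbourhood of $z$, and we denote derivatives in
$z$ by dots. We have $Q_1(s)=\psi(s)^*(\omega_1-sA)\psi(s)$ for real $s$,
and the first coordinate of $\psi(s)$ is constant. So (\ref{eqn:52z}) and
Lemma \ref{lem:41}(3), with $H=E_{11}$, give
\[
\dot Q_1(s)=\psi(s)^*\dot\omega_1\psi(s) \geq 1 .
\]
Differentiating $Q_1(x_j)=0$, we see that $\dot x_1$, $-\dot x_2$ and
$\dot\delta_1$ have the sign of $-\gamma_1$, which is the sign of $z$.

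Put $s_1=1/F_{\mu}'(x_1)+1/F_{\mu}'(x_2) \in (0,2]$, define $s_2$ likewise
from $\nu$, and put $u_j=2/s_j-1+r>0$. Differentiating (\ref{eqn:52c})
gives
\[
2\dot\delta_j=s_j\bigl( (1-r)\dot\delta_j-\dot r\delta_j \bigr),
\qquad \mbox{that is,} \qquad
\frac{\dot\delta_j}{\delta_j}=-\frac{\dot r}{u_j}.
\]
In particular $z\dot r<0$. The logarithmic derivative of the last identity
in (\ref{eqn:52d}) is
\[
\frac1z=\dot r\Bigl( \frac{1}{2r}+\frac{1}{1+r}-\frac{1}{u_1}
-\frac{1}{u_2} \Bigr),
\]
so the bracket is negative. Hence one of the $u_j$, say $u_1$, is smaller
than $4r(1+r)/(1+3r)$. This is equivalent to the first inequality in
\[
\frac{1-r^2}{1+6r+r^2}<s_1-1=\frac{1-\pi_1}{1+\Sigma+\pi_1}
\leq \frac{1-r^2}{1+\Sigma+r^2},
\]
where $\Sigma=h_{\mu}'(x_1)+h_{\mu}'(x_2)$. We conclude that $\Sigma<6r$,
which proves (2).
\end{proof}

\subsection{Three lemmas about $\mu$-pairs.}

$\ $

\noindent
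In this subsection $\supp\mu$ has at most $m$ components, and $h=h_{\mu}$.

\begin{lemma} \label{lem:53}
The levels of the $\mu$-pairs in a given cell form an interval.
\end{lemma}

\begin{proof}
Put $\rho=(h')^{-1/2}$ and $I_k(x)=\int (s-x)^{-k}d\sigma(s)$. By
(\ref{eqn:22a}) and the Cauchy--Schwarz inequality,
\[
\rho''=3I_2^{-5/2}(I_3^2-I_2I_4) \leq 0 .
\]
On a component of $\cO_{\mu}$ we may use $F_{\mu}$ as a coordinate, because
$F_{\mu}'=1+\rho^{-2}>0$. The derivative of $\chi:=\rho^{-1}-\rho$ with
respect to this coordinate is $-\rho'$, which is nondecreasing. So $\chi$
is a convex function of $F_{\mu}$.

The solutions of $F_{\mu}(x_1)=-F_{\mu}(x_2)=v$ in a given cell are
parametrized continuously by an interval of values of $v$. The condition
$h'(x_1)h'(x_2)<1$ is equivalent to $\chi(x_1)+\chi(x_2)<0$, so by
convexity it selects a subinterval. The level is continuous on this
subinterval.
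\end{proof}

For two $\mu$-pairs $\mathbf{x}$ and $\mathbf{x}'$ we use the notation
\[
\Delta_1=x_1-x_1', \quad \Delta_2=x_2'-x_2, \quad
\Delta=F_{\mu}(x_1)-F_{\mu}(x_1'), \quad c_j=h[x_j,x_j'].
\]
Definition \ref{def:pair} and (\ref{eqn:22b}) give
\begin{equation} \label{eqn:54a}
\Delta=(1+c_1)\Delta_1=(1+c_2)\Delta_2, \qquad |c_1c_2|<1 .
\end{equation}

\begin{lemma} \label{lem:54}
The $\mu$-pairs of a given level lie in at most $2m-1$ cells.
\end{lemma}

\begin{proof}
If $\mathbf{x}$ and $\mathbf{x}'$ have level $r$, then
$2\Delta=(1-r)(\Delta_1+\Delta_2)$ by (\ref{eqn:51a}). Using
(\ref{eqn:54a}) we get
\[
(1-c_1c_2)\Delta_1\Delta_2=\Delta(\Delta_1+\Delta_2-\Delta)
=\frac{1-r^2}{4}(\Delta_1+\Delta_2)^2 \geq 0 .
\]
So the intervals $[x_2,x_1]$ of level $r$ are totally ordered by inclusion.
Along such a family, each endpoint changes its component of $\cO_{\mu}$ at
most $m-1$ times.
\end{proof}

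Define a partial order on the tight $\mu$-pairs by
\[
\mathbf{x}' \preceq \mathbf{x} \quad \Longleftrightarrow \quad
[x_2',x_1'] \subseteq [x_2,x_1] \ \mbox{ and } \
r(\mathbf{x}') \geq r(\mathbf{x}).
\]

\begin{lemma} \label{lem:55}
Every finite set of tight $\mu$-pairs is a union of at most $923$ chains.
\end{lemma}

\begin{proof}
Let $\mathbf{x},\mathbf{x}'$ be incomparable, with levels
$r,r' \in (0,1)$. We claim that
\begin{equation} \label{eqn:55a}
c_j \leq -\sqrt{rr'} \quad \mbox{for some } j \in \{1,2\}.
\end{equation}
If $\Delta_1\Delta_2<0$, then (\ref{eqn:54a}) forces $c_j \leq -1$ for some
$j$. Otherwise, after exchanging the pairs if necessary,
$\Delta_1,\Delta_2 \geq 0$ are not both zero, and $r>r'$. Then
(\ref{eqn:51a}) and (\ref{eqn:54a}) give
\[
c_1\Delta_1+c_2\Delta_2=-r(x_1-x_2)+r'(x_1'-x_2')
\leq -r(\Delta_1+\Delta_2).
\]
So $c_j \leq -r$ for some $j$, and the claim follows.

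Given an antichain, colour each two-element subset by an index $j$ for
which (\ref{eqn:55a}) holds. Suppose that $k$ elements form a monochromatic
set of colour $j$. By tightness and (\ref{eqn:22b}), the corresponding
vectors $f_{x_j}/\sqrt{r(\mathbf{x})} \in L^2(\mu)$ have squared norms less
than $6$, and pairwise inner products at most $-1$. The squared norm of
their sum is less than $6k-k(k-1)$, so $k<7$.

Every two-colouring of the edges of a complete graph on
$\binom{12}{6}=924$ vertices has a monochromatic set of $7$ vertices
\cite{ErSz}. Hence antichains have at most $923$ elements. By Dilworth's
theorem \cite{Di}, a finite partially ordered set with this property is a
union of at most $923$ chains.
\end{proof}

\subsection{The number of bands.}

\begin{ad-hoc}
{\bf Proof of Theorem \ref{thm:B}(1).}
We count the labels at regular points. If $Q_1$ or $Q_2$ does not have two
distinct real roots, then its contribution in Proposition \ref{prop:43} is
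$0$ modulo $1$. By \ref{pf:upper}, such points give at most $m^2+n^2$
labels.

Every other regular point gives a $\mu$-pair $\mathbf{x}$ and a $\nu$-pair
$\mathbf{y}$, as in Proposition \ref{prop:52}. Since $\gamma_1$ and
$\gamma_2$ have the same sign, its label is
\[
\pm\bigl( \mu([x_2,x_1])+\nu([y_2,y_1]) \bigr) \pmod 1 .
\]
Up to sign, this depends only on the two cells. Choose one regular point
for each pair of cells which occurs.

Consider first the chosen points for which $\mathbf{x}$ is tight. Split
their $\mu$-pairs into at most $923$ chains, and fix one chain. Along it
the level is monotone, and the cell changes at most $2m-2$ times. Cut the
chain at these changes into segments. For each cut, choose a number in
$(0,1)$ lying weakly between the levels on the two sides of the cut.

Suppose that a given $\nu$-cell occurs together with $d$ of the segments.
Since $\mathbf{x}$ and $\mathbf{y}$ have the same level, Lemma
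\ref{lem:53} shows that the levels attained in this $\nu$-cell include the
numbers chosen for at least $d-1$ cuts. By Lemma \ref{lem:54}, each cut is
counted in this way by at most $2n-1$ of the $\nu$-cells. There are at most
$n^2$ such cells in all, so the chain accounts for at most
\[
n^2+(2m-2)(2n-1) \leq n^2+4mn
\]
pairs of cells.

At the remaining chosen points $\mathbf{y}$ is tight, and the same count
applies with $m$ and $n$ exchanged. Altogether,
\[
N(P_i) \leq m^2+n^2+2 \cdot 923\,(m^2+n^2+8mn) \leq 5000\,(m+n)^2 .
\]
\hfill $\square$
\end{ad-hoc}

\begin{ad-hoc}
{\bf Proof of Theorem \ref{thm:B}(2).}
Let $b$ have distribution $\frac12(\delta_{-1}+\delta_1)$. Then $a$ and
$bab$ are free, so $a-bab$ has distribution $\mu \boxplus \check\mu$, where
$\check\mu$ is the reflection of $\mu$. From $P_i=i(a-bab)b$ we get
$P_i^2=(a-bab)^2$. Conjugation by $b$ changes the signs of both $P_i$ and
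$a-bab$, so these two elements have the same spectrum.

We use \cite[Theorem 4.5]{BBH}: if neither $\mu_1$ nor $\mu_2$ is a point
mass, then $\cO_{\mu_1 \boxplus \mu_2}$ is homeomorphic to
\[
\{ (t_1,t_2) \in \cO_{\mu_1} \times \cO_{\mu_2} \mid
G_{\mu_1}(t_1)=G_{\mu_2}(t_2),\ h_{\mu_1}'(t_1)h_{\mu_2}'(t_2)<1 \}.
\]
For $\mu_1=\mu$ and $\mu_2=\check\mu$, every $\mu$-pair gives two points
$(x_1,-x_2)$ and $(x_2,-x_1)$ of this set, with opposite signs of
$G_{\mu_1}(t_1)$. Since $\cO_{\mu \boxplus \check\mu}$ has at most
$2N(P_i)$ components, $N(P_i)$ is at least the number of cells which
contain a $\mu$-pair.

Let $k+l=m-1$ and $kl=q(m)$, and for small $t>0$ take
\[
\mu=(1-kt^3-lt^4)\,\delta_0+t^3\sum_{j=1}^k\delta_{1+t^2j}
+t^4\sum_{j=1}^l\delta_{-1-tj}.
\]
Put $x_1=1+t^2\xi$ and $x_2=-1-t\xi'$, where
$\xi' \in \{\frac32,\frac52,\ldots,l+\frac12\}$. Locally uniformly in
$\xi \notin \{1,\ldots,k\}$ we have
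\[
G_{\mu}(x_1)=1+t\,g_k(\xi)+O(t^2), \qquad G_{\mu}(x_2)=-1+t\xi'+O(t^2).
\]
By (\ref{eqn:22b}), $h_{\mu}'(x)/F_{\mu}(x)^2$ is the variance of
$s \mapsto 1/(x-s)$ under $\mu$. It is therefore at most
$\int \bigl( \frac{1}{x-s}-\frac1x \bigr)^2d\mu(s)$, which gives
\[
h_{\mu}'(x_1)=O(t^{-1}), \qquad h_{\mu}'(x_2)=O(t^2).
\]
For small $t$, the intermediate value theorem provides a solution $\xi$ of
$G_{\mu}(x_1)=-G_{\mu}(x_2)$ near each of the $k$ simple roots of
$g_k(\xi)=-\xi'$. Each such solution gives a $\mu$-pair. Any two of these
$kl$ pairs are separated, in one of their coordinates, by an atom of $\mu$.
They lie in different cells, and so $N(P_i) \geq q(m)$.
\hfill $\square$
\end{ad-hoc}

\end{document}
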